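# A Sharp Correlation Threshold for Approximating Coupled Joint Probabilistic Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract—** Polynomial-time algorithms for joint probabilistic data association (JPDA) assume that different tracks have independent prediction errors. We ask how much correlation can be allowed. Let the innovations be jointly Gaussian with covariance $B+\Sigma$, where $B$ is block diagonal and $0\preceq\Sigma\preceq\rho B$. Fix the measurement dimension and the gate size. Consider all scans in which each gate holds at most $n$ observations and the peak likelihood ratios of the tracks validating any one observation sum to at most $\Lambda$, where $n\ge2$ and $\Lambda\ge1$. We prove that the worst-case complexity over these scans changes at a single value $\rho_c$. For $\rho\le\rho_c$, Markov chain Monte Carlo data association (MCMCDA), run on the coupled posterior, approximates all association probabilities in polynomial time. For every fixed $\rho>\rho_c$, it is NP-hard to improve by any constant on the trivial estimate of an association probability. We characterize $\rho_c$ exactly by a variational formula and show that $\rho_c=\Theta\big(1/(\sqrt\Lambda+\log n)\big)$.

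## I. INTRODUCTION

A JPDA filter updates each track with a weighted average of the observations in its gate [1]. The weight $\beta_{jk}$ is the posterior probability that observation $j$ came from target $k$. When the tracks are independent, the posterior is a distribution on matchings with one weight per edge.

In [2], Oh and Sastry use this structure to prove that MCMCDA, a version of the Jerrum–Sinclair chain [3], approximates $\{\beta_{jk}\}$ in polynomial time for bounded likelihood ratios. Faster algorithms for matchings are now available. In [4], near-linear mixing is proved at every fixed activity, and in [5] the permanent is approximated in nearly cubic time. All of these results require the weight of a matching to be a product over its edges.

Real tracks share sensor errors, platform errors and the effects of earlier ambiguous observations. The coupled filters of [6], [7] keep the cross-covariances, as does the joint compatibility test used in robot mapping [8]. The product structure is then lost. We know of no earlier polynomial-time guarantee for the coupled posterior.

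The main contribution of this paper is to locate the amount of Gaussian correlation at which approximation becomes hard in the worst case. MCMCDA succeeds up to and including this point, and no polynomial-time algorithm succeeds beyond it unless $\mathrm{NP}=\mathrm{RP}$. The threshold tends to zero as detection becomes more reliable or false alarms become rarer.

The closest earlier results concern Ising models. In [9], [10], a bound on the spectrum of the interaction matrix is shown to give rapid mixing, by writing the model as a mixture of simpler ones. In [11], that bound is shown to be sharp, with mean-field blocks acting as spins. We borrow both ideas, as well as the treatment of a few large eigenvalues in [12].

Two further steps are needed here. First, the components of our mixture are matching distributions whose scores are unbounded. We prove a variance inequality for them that gives the correct order in both $\Lambda$ and $n$. It builds on disagreement paths [13] and on the two-step contraction of [14]. Second, the scenes that determine the threshold are not known explicitly and need not be symmetric. Our reduction therefore builds a spin out of an arbitrary scene.

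Section II describes coupled JPDA, and Section III collects facts about Markov chains. Section IV gives the algorithm and Section V the results. Section VI works out a case with a closed-form threshold.

## II. COUPLED JOINT PROBABILISTIC DATA ASSOCIATION

We consider one scan with $K$ targets and observations $y^1,\dots,y^N\in\mathbb R^d$. Targets are detected independently with probability $p_d\in(0,1)$. False alarms are Poisson with rate $\lambda_f>0$.

*Step 1 (Prediction):* If target $k$ is detected, its observation is $\hat y^k+z_k$ plus a private error with law $\mathcal N(0,B^k)$, where $B^k\succ0$. The private errors are independent of each other and of the shared error $z=(z_1,\dots,z_K)\sim\mathcal N(0,\Sigma)$. Let $B=\operatorname{diag}(B^1,\dots,B^K)$. The *coupling is at most $\rho$* if $\Sigma\preceq\rho B$. Ordinary JPDA is the case $\Sigma=0$.

Write $\langle v,v'\rangle_k=v^T(B^k)^{-1}v'$, with norm $\|\cdot\|_k$, and put $\|z\|_B^2=\sum_k\|z_k\|_k^2$.

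*Step 2 (Validation):* For a gate size $\delta>0$, the validation graph has edges
$$E=\{(j,k):\|y^j-\hat y^k\|_k^2\le\delta\}.$$
The feasible joint events are the matchings of this graph. They form a set $\Omega$.

*Step 3 (Association):* The peak likelihood ratio of target $k$ and the edge weights given $z$ are
$$C_k=\frac{p_d\,|2\pi B^k|^{-1/2}}{\lambda_f(1-p_d)},\qquad w_{jk}(z)=C_k\exp\big(-\tfrac12\|y^j-\hat y^k-z_k\|_k^2\big).$$
Let $w_z(\omega)=\prod_{e\in\omega}w_e(z)$, let $Z(z)=\sum_{\omega\in\Omega}w_z(\omega)$, and let $\pi_z=w_z/Z(z)$. The coupled posterior is
$$\pi(\omega)\ \propto\ \mathbb E_z\,w_z(\omega)=\Big(\frac{p_d}{\lambda_f(1-p_d)}\Big)^{|\omega|}\mathcal N\big(v_\omega;0,(B+\Sigma)_\omega\big).\tag{1}$$
Here $v_\omega$ stacks the innovations $y^j-\hat y^k$ for $(j,k)\in\omega$, and $(B+\Sigma)_\omega$ is the submatrix of the detected targets. The association probabilities are $\beta_{jk}=\pi\{\omega:(j,k)\in\omega\}$.

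A *scene* consists of all these data except $\Sigma$. Its *load* is $\max_j\sum_{k:(j,k)\in E}C_k$. Throughout the paper, $d\ge1$ and $\delta>0$ are fixed, $\Lambda\ge1$ and $n\ge2$. Let $\mathcal S(\Lambda,n)$ be the class of scenes with load at most $\Lambda$ and at most $n$ observations in each gate. For such a scene,
$$1\le Z(z)\le(1+\Lambda)^N\le \mathrm e^L,\qquad L:=1+N\log(1+\Lambda).\tag{2}$$

## III. MARKOV CHAIN MONTE CARLO

Consider a reversible chain on $\Omega$ with stationary law $\mu$. Let $Q(\omega,\omega')$ be the stationary probability of the transition from $\omega$ to $\omega'$, and put
$$\mathcal E(\phi)=\tfrac12\sum_{\omega,\omega'}Q(\omega,\omega')\big(\phi(\omega)-\phi(\omega')\big)^2.$$
The *relaxation time* is the least $T$ such that $\operatorname{Var}_\mu\phi\le T\mathcal E(\phi)$ for all $\phi$. We use three standard facts.

*Fact 1* [15]: If all holding probabilities are at least $1/2$, the chain started at $\omega$ is within total variation distance $\epsilon$ of $\mu$ after $T(\log\mu(\omega)^{-1}+\log\epsilon^{-1})$ steps.

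*Fact 2* [15]: Choose a path $\gamma_{XY}$ for each ordered pair of states. Then
$$T\le\max_t\frac1{Q(t)}\sum_{\gamma_{XY}\ni t}\mu(X)\mu(Y)|\gamma_{XY}|,$$
where $t$ ranges over transitions.

*Fact 3* [16], [17]: Let $\nu$ be a probability density on Euclidean space proportional to $\mathrm e^{-U}h$, where $\nabla^2U\succeq aI$, $a>0$, and $1\le h\le b$. Then $\operatorname{Var}_\nu\psi\le(b/a)\,\mathbb E_\nu|\nabla\psi|^2$ for bounded smooth $\psi$.

## IV. MCMC DATA ASSOCIATION ALGORITHM

We keep the moves of [2] and use (1) in the acceptance ratio.

**Algorithm 1** (one step from $\omega$)

1. With probability $1/2$, stay at $\omega$. Otherwise draw $e\in E$ uniformly.
2. If $e\in\omega$, propose $\omega'=\omega-e$.
3. If $e$ meets no edge of $\omega$, propose $\omega'=\omega+e$.
4. If $e\notin\omega$ meets exactly one edge $e'\in\omega$, propose $\omega'=\omega+e-e'$.
5. Accept the proposal, if there is one, with probability $\min\{1,\pi(\omega')/\pi(\omega)\}$.

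A step evaluates two Gaussian densities of dimension at most $dK$. The running times of our algorithms count real arithmetic operations, including elementary functions.

## V. ANALYSIS

Define the *curvature* of a scene by
$$\chi=\sup_z\ \sup_{\|u\|_B\le1}\ \frac{d^2}{dt^2}\log Z(z+tu)\Big|_{t=0}.$$
It is nonnegative and does not involve $\Sigma$. The threshold is
$$\rho_c(\Lambda,n)=1/\chi^*,\qquad \chi^*=\sup_{\mathcal S(\Lambda,n)}\chi.\tag{3}$$
With $\theta_{jk}=\langle u_k,\,y^j-\hat y^k-z_k\rangle_k$, differentiation gives
$$\frac{d^2}{dt^2}\log Z(z+tu)\Big|_{t=0}=\operatorname{Var}_{\pi_z}\Big(\sum_{e\in\omega}\theta_e\Big)-\mathbb E_{\pi_z}\sum_{(j,k)\in\omega}\|u_k\|_k^2.\tag{4}$$
The following theorems are proved in the Appendix.

**Theorem 1:** Let a scene in $\mathcal S(\Lambda,n)$ have curvature $\chi$ and coupling at most $\rho$, where $\rho\chi\le1$. Then Algorithm 1 has relaxation time
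$$T\le4\Lambda^2K|E|\left(1+(1+\rho)\min\Big\{\frac1{1-\rho\chi},\ \mathrm eL\Big\}\right).$$
The same bound holds if $z$ is given a nonzero mean and $E$ is kept fixed.

*Remark 1:* The hypothesis $\rho\chi\le1$ holds whenever $\rho\le\rho_c$. By (2), the empty matching has probability at least $\mathrm e^{-L}$. Run $O(\epsilon^{-2}\log(2|E|/\eta))$ independent chains from it, each for $T(L+\log(2/\epsilon))$ steps. By Fact 1 and Hoeffding's inequality, the sample frequencies are within $\epsilon$ of all the $\beta_{jk}$ with probability at least $1-\eta$. Taking $\epsilon=\epsilon_1\epsilon_2$ gives the "good estimates" of [2].

**Theorem 2:** There is a constant $c_\delta>0$, depending only on $\delta$, such that
$$c_\delta(\sqrt\Lambda+\log n)\ \le\ \frac1{\rho_c(\Lambda,n)}\ \le\ 15\sqrt\Lambda+20\log(1+n\Lambda).$$

*Remark 2:* The proofs of Theorem 1 and of the upper bound on the curvature do not use the shape of the gates. The condition $\rho\le(15\sqrt\Lambda+20\log(1+n\Lambda))^{-1}$ therefore suffices under any validation rule that gives load at most $\Lambda$ and at most $n$ observations per target.

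**Theorem 3:** Fix $\Lambda$, $n$ and $\rho>\rho_c(\Lambda,n)$. Consider scenes in $\mathcal S(\Lambda,n)$ with coupling at most $\rho$, where all input data are rational.

(i) For every fixed $0<\epsilon<1/4$, it is NP-hard to distinguish $\beta_{jk}\le\epsilon$ from $\beta_{jk}\ge\frac\Lambda{1+\Lambda}-\epsilon$ for a given pair $(j,k)$.

(ii) There are such instances, with $K$ arbitrarily large, on which Algorithm 1 has relaxation time $\exp(\Omega(\sqrt K))$.

*Remark 3:* Deleting an edge shows that $\pi_z(e\in\omega)\le\Lambda\,\pi_z(e\notin\omega)$. Hence $0\le\beta_{jk}\le\Lambda/(1+\Lambda)$ always holds. Part (i) says that above the threshold it is hard to tell the two ends of this range apart.

A common sensor bias creates a few eigenvalues of $\Sigma$ that grow with $K$. A fixed number of these can be handled separately.

**Theorem 4:** Fix $r\ge1$. Suppose that a scene in $\mathcal S(\Lambda,n)$ is given with $\Sigma=\Sigma_0+FF^T$, where $0\preceq\Sigma_0\preceq\rho_cB$, the matrix $F$ has $r$ columns, and $FF^T\preceq\kappa B$ with $\kappa\ge1$. Then all $\beta_{jk}$ can be estimated within $\epsilon$, with probability at least $1-\eta$, in time polynomial in $K,N,\Lambda,\kappa,\epsilon^{-1}$ and $\log\eta^{-1}$.

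## VI. A SOLVABLE EXAMPLE

Restrict $\mathcal S(\Lambda,n)$ to scenes in which no observation lies in two gates, and take the supremum in (3) over this subclass. The reduction in Appendix C stays inside the subclass, so Theorems 1 and 3 again give a sharp threshold.

Let $\chi_0>0$ solve
$$\chi_0=2n\Lambda\,\mathrm e^{-(3+\chi_0)/2}.$$
If $n$ is even and $\delta\ge3+\chi_0$, the threshold is exactly $1/\chi_0$.

To see this, note that $\log Z$ is a sum over targets, so it suffices to consider one target. Write $w_j=C\mathrm e^{-a_j^2/2}$, with $C\le\Lambda$. By (4), the second derivative in a unit direction is at most
$$\frac{\sum_jw_j(a_j^2-1)}{1+\sum_jw_j}.$$
The function $\mathrm e^{-a^2/2}(a^2-1-\chi_0)$ is largest at $a^2=3+\chi_0$. Thus $\sum_jw_j(a_j^2-1-\chi_0)\le\chi_0$, and the ratio is at most $\chi_0$. Equality holds when $C=\Lambda$, the covariance is $I$, and $n/2$ observations lie at each of the offsets $\pm\sqrt{3+\chi_0}$ along one axis.

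For instance, $n=2$, $\Lambda=10$ and $\delta=9$ give a threshold of about $0.396$.

## VII. CONCLUSIONS

For Gaussian shared errors and scenes of bounded load and gate occupancy, we have shown that MCMCDA tolerates as much coupling as any polynomial-time algorithm can, unless $\mathrm{NP}=\mathrm{RP}$. For a fixed gate size, that amount is of order $1/(\sqrt\Lambda+\log n)$. The hardness result concerns worst-case scans. It remains open how much more coupling can be handled when the scan is drawn from the model.

## VIII. APPENDIX

### A. Proof of Theorem 1

The bound in [2] depends on the smallest validated likelihood, which is not bounded below as $z$ varies. We first remove this dependence, as is done for a related chain in [18]. For a law $\mu$ on $\Omega$, Algorithm 1 with target $\mu$ has
$$Q(\omega,\omega')=\frac{\min\{\mu(\omega),\mu(\omega')\}}{2|E|}\tag{5}$$
for each move. Write $\mathcal E_\mu$ for the corresponding form.

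**Lemma 1:** For all $z$ and $\phi$, $\operatorname{Var}_{\pi_z}\phi\le4\Lambda^2K|E|\,\mathcal E_{\pi_z}(\phi)$.

*Proof:* We use the canonical paths of [3], also described in [2]. They have length at most $2K$. For each transition $t=(\omega,\omega')$ there is an injection $\eta_t$ from the pairs $(X,Y)$ routed through $t$ into $\Omega$. As a multiset, $X+Y$ consists of $\omega\cup\omega'$, $\eta_t(X,Y)$ and at most one further edge.

The set $\omega\cup\omega'$ exceeds each of $\omega$ and $\omega'$ by at most one edge, and all weights are at most $\Lambda$. Hence
$$\pi_z(X)\pi_z(Y)\le\Lambda^2\min\{\pi_z(\omega),\pi_z(\omega')\}\,\pi_z(\eta_t(X,Y)).$$
Sum over $(X,Y)$ and apply (5) and Fact 2. ∎

We now prove the theorem. Write $z=\mathbb Ez+\Sigma^{1/2}g$ with $g$ standard Gaussian. The posterior density of $g$ is $\nu(g)\propto\mathrm e^{-|g|^2/2}Z(z)$, and $\pi=\mathbb E_\nu\pi_z$.

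We have $\|\Sigma^{1/2}a\|_B^2\le\rho|a|^2$ for all $a$. The Hessian of $\log Z$ with respect to $g$ is therefore at most $\rho\chi I$. If $\rho\chi<1$, Fact 3 applies to $\nu$ with $h=1$ and constant $(1-\rho\chi)^{-1}$. In all cases it applies with $h=Z^{1/L}\in[1,\mathrm e]$ and constant $\mathrm eL$, since $1-(1-1/L)\rho\chi\ge1/L$. Let $c_P$ be the smaller constant.

Put $\psi(g)=\mathbb E_{\pi_z}\phi$. Its derivative in a unit direction $a$ is $\operatorname{Cov}_{\pi_z}(\phi,\sum_{e\in\omega}\theta_e)$, where $\theta$ is formed with $u=\Sigma^{1/2}a$. By (4),
$$\operatorname{Var}_{\pi_z}\Big(\sum_{e\in\omega}\theta_e\Big)\le(\chi+1)\rho\le1+\rho.$$
The Cauchy–Schwarz inequality gives $|\nabla\psi|^2\le(1+\rho)\operatorname{Var}_{\pi_z}\phi$. Consequently,
$$\operatorname{Var}_\pi\phi=\mathbb E_\nu\operatorname{Var}_{\pi_z}\phi+\operatorname{Var}_\nu\psi\le\big(1+(1+\rho)c_P\big)\,\mathbb E_\nu\operatorname{Var}_{\pi_z}\phi.$$
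The expression (5) is concave in $\mu$, so $\mathbb E_\nu\mathcal E_{\pi_z}(\phi)\le\mathcal E_\pi(\phi)$. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

For a weighted bipartite graph $H$ on targets and observations, let $Z(H)$ be the total weight of its matchings and $\mu_H$ the normalized law. In the next three lemmas, the edges also carry numbers $c_e\ge0$ such that
$$\sum_{e\ni j}w_ec_e^2\le1\quad\text{for every observation }j.\tag{6}$$
This condition survives deleting vertices and decreasing weights.

Let $X,Y$ be matchings, with observation $j$ unmatched in $Y$. Walk from $j$ alternately along edges of $X$ and $Y$ for as long as possible. Let $\Phi$ be the product of $1+c_e$ over the edges of $X$ on this walk.

**Lemma 2:** If $X\sim\mu_H$ and $Y\sim\mu_{H-j}$ are independent, then $\mathbb E\Phi\le2$.

*Proof:* We use induction on the number of vertices. For each neighbor $k$ of $j$, let $w_k,c_k$ be the values on the edge $(j,k)$, and let $q_k=Z(H-j-k)/Z(H-j)$. Put $S=\sum_kw_kq_k$.

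The matching $X$ leaves $j$ unmatched with probability $1/(1+S)$, and contains $(j,k)$ with probability $w_kq_k/(1+S)$. In the second case the walk stops at $k$ with probability $q_k$. Otherwise $Y$ matches $k$ to some $j'$. The remaining parts of $X$ and $Y$ are then independent with laws $\mu_{H'}$ and $\mu_{H'-j'}$, where $H'=H-j-k$. By induction,
$$\begin{aligned}(1+S)\,\mathbb E\Phi&\le1+\sum_kw_kq_k(1+c_k)(2-q_k)\\&\le1+2S+\sum_kw_k(2q_kc_k-q_k^2)\\&\le1+2S+\sum_kw_kc_k^2\ \le\ 2(1+S).\qquad∎\end{aligned}$$

The next lemma allows the walk to close into a cycle.

**Lemma 3:** Let $j\ne j'$ be observations. If $X\sim\mu_{H-j'}$ and $Y\sim\mu_{H-j}$ are independent, then $\mathbb E\Phi\le5$.

*Proof:* We use the Heilmann–Lieb inequality [19] for two vertices on the same side of a bipartite graph:
$$Z(H)\,Z(H-j-j')\le Z(H-j)\,Z(H-j').$$
Let $p=Z(H-j')/Z(H)\le1$. Obtain $H^*$ from $H$ by multiplying the weights at $j'$ by $p$. Then
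$$Z(H^*)\le Z(H-j')+pZ(H)=2Z(H-j'),$$
$$Z(H^*-j)\le Z(H-j-j')+pZ(H-j)\le2pZ(H-j).$$
A matching that avoids $j'$ keeps its weight in $H^*$, and every matching keeps at least a fraction $p$ of its weight. Thus $\mu_{H-j'}\le2\mu_{H^*}$ and $\mu_{H-j}\le2\mu_{H^*-j}$ pointwise. Since $\Phi\ge1$, Lemma 2 for $H^*$ gives $\mathbb E(\Phi-1)\le4$. ∎

**Lemma 4:** Let $f(X)=\sum_{e\in X}\theta_e$, where $|\theta_e|\le b_k\sqrt{c_e}$ for every edge $e$ at target $k$. Then
$$\operatorname{Var}_{\mu_H}f\le10\sum_kb_k^2\sum_{e\ni k}(1+c_e)\,\mu_H(e\in X).$$

*Proof:* Let $X,Y\sim\mu_H$ be independent, and let $\Gamma$ range over the components of their symmetric difference. Exchanging $X$ and $Y$ on one component preserves the probability of the pair. The cross terms in $\frac12\mathbb E(f(X)-f(Y))^2$ therefore vanish, and
$$\operatorname{Var}f=\tfrac12\,\mathbb E\sum_\Gamma\big(f(X\cap\Gamma)-f(Y\cap\Gamma)\big)^2\le2\,\mathbb E\sum_\Gamma f(X\cap\Gamma)^2.\tag{7}$$

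Direct the edges of $X$ toward targets and those of $Y$ toward observations. Each $\Gamma$ becomes a directed path or cycle. List its $X$-edges in order as $e_1,\dots,e_l$, starting anywhere in the case of a cycle. Put $\Pi_i=\prod_{h\ge i}(1+c_{e_h})$. Then
$$\sum_i\frac{c_{e_i}}{\Pi_i}=\sum_i\Big(\frac1{\Pi_{i+1}}-\frac1{\Pi_i}\Big)\le1.$$
For $e\in X\cap\Gamma$, let $\Phi_e$ be the product of $1+c_{e'}$ over the other $X$-edges $e'$ reachable from $e$ in the directed component. For $e\in X\cap Y$, put $\Phi_e=1$. Writing $k(e)$ for the target of $e$, the Cauchy–Schwarz inequality gives
$$f(X\cap\Gamma)^2\le\sum_ib_{k(e_i)}^2\Pi_i\le\sum_{e\in X\cap\Gamma}b_{k(e)}^2(1+c_e)\Phi_e.\tag{8}$$

Condition on $e=(j',k)\in X$ and on the partner of $k$ in $Y$. If there is no partner, or it is $j'$, then $\Phi_e=1$. If the partner is $j\ne j'$, the remaining matchings are as in Lemma 3 for the graph $H-k$, and $\Phi_e=\Phi$. Hence $\mathbb E[\Phi_e\mid e\in X]\le5$. Combine this with (7) and (8). ∎

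*Upper bound.* Fix a scene in $\mathcal S(\Lambda,n)$, a point $z$ and a direction $u$ with $\|u\|_B\le1$. For $e=(j,k)$, let $a_e=\|y^j-\hat y^k-z_k\|_k$. Put
$$\gamma=\frac{\mathrm e}{4\sqrt\Lambda},\qquad c_e=\gamma a_e^2,\qquad b_k=\frac{\|u_k\|_k}{\sqrt\gamma}.$$
Since $a^4\mathrm e^{-a^2/2}\le16/\mathrm e^2$, the bound on the load gives (6). The numbers $\theta_e$ in (4) satisfy $|\theta_e|\le b_k\sqrt{c_e}$. With $p_e=\pi_z(e\in\omega)$, Lemma 4 bounds (4) by
$$10\max_k\Big(\frac1\gamma+\sum_{e\ni k}p_ea_e^2\Big).$$
We have $p_e\le w_e\le\Lambda\mathrm e^{-a_e^2/2}$, so $a_e^2\le2\log(\Lambda/p_e)$. For a target with at least one edge, put $\bar p=\sum_{e\ni k}p_e\le1$. Jensen's inequality gives
$$\sum_{e\ni k}p_ea_e^2\le2\bar p\log(n\Lambda/\bar p)\le2\log(1+n\Lambda).$$
The upper bound follows because $40/\mathrm e<15$.

*Lower bound.* We give two scenes with $B^k=I$, placed along one coordinate axis.

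First take one target with $C_1=\Lambda$ and $n$ observations at its predicted position. After a shift by $t$, we have $Z=1+n\Lambda\mathrm e^{-t^2/2}$. The second derivative of $\log Z$ is $b(1-b)t^2-b$, where $b=1-1/Z$. At $t^2=2\log(n\Lambda)+4$ we have $b=1/(1+\mathrm e^2)$, and so
$$\chi^*\ge\tfrac15\big(1+\log(n\Lambda)\big).\tag{9}$$

Next let $a=\sqrt\delta/2$. Place targets with $C_k=\Lambda/2$ at $2a,4a,\dots,2Ka$, and observations at $a,3a,\dots,(2K+1)a$. Each gate contains exactly the two adjacent observations, so the scene is in $\mathcal S(\Lambda,n)$. Shifting every target by $t$ gives right and left weights $\lambda_\pm=\lambda\mathrm e^{\pm at-t^2/2}$, where $\lambda=\frac\Lambda2\mathrm e^{-\delta/8}$.

Recording whether each target takes its right observation gives the transfer matrix
$$\begin{pmatrix}1+\lambda_-&\lambda_+\\1&\lambda_+\end{pmatrix}.$$
Thus $K^{-1}\log Z\to\log M(t)$, where $M$ is the larger root of $M^2-(1+\lambda_-+\lambda_+)M+\lambda_-\lambda_+=0$. Each function $K^{-1}\log Z-\chi^*t^2/2$ is concave, and so is the limit. Implicit differentiation gives
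$$\chi^*\ge(\log M)''(0)=\frac{2a^2\lambda+1}{\sqrt{1+4\lambda}}-1\ge\frac{\delta\,\mathrm e^{-\delta/8}}{4\sqrt3}\sqrt\Lambda-1.\tag{10}$$
Adding five times (9) to (10) proves the lower bound. ∎

### C. Proof of Theorem 3

**Lemma 5:** Let $J$ be a symmetric integer $\ell\times\ell$ matrix with zero diagonal and $1\le|J|:=\sum_{a,b}|J_{ab}|=O(\ell^3)$. Suppose that $\sigma_1\sigma_2$ has the same value at all maximizers of $q(\sigma)=\sigma^TJ\sigma$ over $\{\pm1\}^\ell$. Finding that value is NP-hard.

*Proof:* Suppose we must decide whether a graph has an independent set of size $k_0$, where $k_0$ is between $1$ and the number of vertices. Give each vertex weight $2$. Add a vertex of weight $2k_0-1$ adjacent to all others. If the answer is yes, every maximum-weight independent set avoids the new vertex. Otherwise the new vertex alone is the unique optimum.

Number the vertices $2,\dots,\ell$, with the new vertex first, and represent membership of vertex $a$ by $(1+\sigma_1\sigma_a)/2$. Take the total weight minus a penalty of $2k_0+1$ for each edge inside the set. Its maximizers are the maximum-weight independent sets. Eight times this objective is a constant plus a form $q$ of the required kind. ∎

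*Step 1 (Constants).* Nothing chosen in this step depends on $J$. Since $\rho\chi^*>1$, there are a scene $G$ in the class, a point $z^0$, a direction $u$ with $\|u\|_B\le1$ and a rational $\rho_1<\rho$ such that
$$\rho_1\,\frac{d^2}{dt^2}\log Z_G(z^0+tu)\Big|_{t=0}>1.\tag{11}$$
Multiply all $B^k$ by a factor slightly above one. This preserves (11) and the validation graph. It also leaves no observation on a gate boundary, makes the load less than $\Lambda$, and makes $\|u\|_B<1$. These conditions are open, so we may take $u$ and all data of $G$ to be rational.

All further targets use the same $p_d$ and $\lambda_f$ as $G$. Choose a rational covariance $B'$, with norm $\|\cdot\|$, whose peak ratio $C'<\Lambda$ satisfies
$$\frac{C'}{1+C'}>\frac\Lambda{1+\Lambda}-\frac\epsilon2.$$

The point $z^0$ may be far from the prior mean. We move the posterior there by means of *anchors*. An anchor is one target with covariance $B'$ and one observation at a rational offset $v$, where $0<\|v\|^2<\delta$. Put
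$$h_0(s)=\log\big(1+C'\mathrm e^{-\|v\|^2(1-s)^2/2}\big)-As^2/2.$$
Choose the integer $A$ so that $h_0''\le-1$ and $\rho A>\|v\|^2$. Since $h_0'(0)>0$, the maximizer $s_*$ is positive. Choose a rational vector $z^1$ such that (11) still holds with $s_*z^1$ in place of $z^0$.

Define
$$f(t)=\log Z_G(s_*z^1+tu),\qquad h(t)=f(t)+f(-t)-t^2/\rho_1+\text{const},$$
where the constant makes $\max h=0$. The function $h$ is even and real analytic, $h''(0)>0$, and $h(t)=-t^2/\rho_1+O(1)$. Its largest maximizer $t_*$ is therefore positive. Since $h$ vanishes to finite order there, there are $c>0$ and an integer $p\ge2$ with
$$h(t_*+\xi)\le-c\min\{\xi^p,\xi^2\}\qquad(\xi\ge0).\tag{12}$$

The *probe* is one target with covariance $B'$ and one observation at its predicted position. After a shift by $rv'$, its association probability is a decreasing function $b(|r|)$ with $b(0)=C'/(1+C')$. Choose a rational vector $v'$, and then $0<\zeta\le1/8$, such that
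$$b(t_*)<\frac\epsilon2,\qquad b(3\sqrt\zeta\,t_*)>\frac\Lambda{1+\Lambda}-\frac\epsilon2.\tag{13}$$

*Step 2 (The instance).* Let $J$ be as in Lemma 5. We may assume that $\ell$ is large. Put $\xi_0=\min\{1,\zeta t_*/(6|J|)\}$. Choose $\alpha=\ell^{-c_1}$, with a fixed integer $c_1$, so that
$$\alpha|J|=o(1),\qquad 3\alpha|J|t_*/\xi_0\le c\,\xi_0^{p-2}/2.\tag{14}$$
Choose a fixed integer $c_2$ with $\ell^{-c_2}\le\frac12\min\{\alpha\zeta t_*^2,\,c\xi_0^p\}$. Put $m=\ell^{c_2+2}$ and $m_0=(m\ell)^2$.

Let $(s,t)\in\mathbb R\times\mathbb R^\ell$ be Gaussian with density proportional to $\mathrm e^{-D(s,t)/2}$, where
$$D(s,t)=Am_0s^2+2m\big(|t|^2/\rho_1-\alpha q(t)\big).$$
The scene consists of the following pieces, with the indicated shared errors:

- $m_0$ anchors, each shifted by $sv$;
- for each $a\le\ell$, $m$ copies of $G$ shifted by $sz^1+t_au$ and $m$ copies shifted by $sz^1-t_au$;
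- one probe, shifted by $(t_1+t_2)v'$.

Place the pieces along a line, far enough apart that no gate of one contains an observation of another. The scene lies in $\mathcal S(\Lambda,n)$. It and $\Sigma$ are rational and can be computed in polynomial time.

The shared error $z$ is linear in $(s,t)$. The cross terms cancel between the two signs, so
$$\|z\|_B^2\le\big(m_0\|v\|^2+2m\ell\|z^1\|_B^2\big)s^2+\big(2m+2\|v'\|^2\big)|t|^2.$$
For large $\ell$ this is at most $\rho D(s,t)$, because $\rho A>\|v\|^2$, $\rho>\rho_1$ and $\alpha|J|=o(1)$. The inequality $\|z\|_B^2\le\rho D(s,t)$ for all $(s,t)$ is equivalent to $\Sigma\preceq\rho B$.

*Step 3 (The posterior of $t$).* The posterior density of $(s,t)$ is proportional to $\mathrm e^{-D/2}$ times the partition functions of the pieces. The factor from the probe lies in $[1,1+\Lambda]$.

The function $\log Z_G$ has bounded gradient, since $Z_G\ge1$ and the weights and their gradients are bounded. Replacing $s$ by $s_*$ in all copies of $G$ thus changes the log-density by $O(m\ell|s-s_*|)$. Hence the density is proportional to
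$$\exp\Big(m_0h_0(s)+m\Psi(t)+O\big(1+\sqrt{m_0}\,|s-s_*|\big)\Big),\qquad\Psi(t)=\sum_ah(t_a)+\alpha q(t).\tag{15}$$
The derivative $h_0''$ lies between two negative constants. Integrating out $s$ shows that the posterior density of $t$ is within constant factors of the probability density proportional to $\mathrm e^{m\Psi(t)}$.

*Step 4 (Concentration).* Let $q^*\ge0$ be the maximum of $q$ on $\{\pm1\}^\ell$, attained at $\sigma^*$. Put $\Psi^*=\Psi(t_*\sigma^*)=\alpha t_*^2q^*$.

Given $t$, let $t_*x$ be the nearest point of $[-t_*,t_*]^\ell$, and let $\xi=\|t-t_*x\|_\infty$. If $\sigma$ has independent signs with mean $x$, then $q(x)=\mathbb Eq(\sigma)\le q^*$. By (12),
$$\Psi(t)\le\alpha t_*^2q(x)+\alpha|J|(2t_*\xi+\xi^2)-c\min\{\xi^p,\xi^2\}.$$
Call $t$ *good* if $\xi\le\xi_0$ and $q(x)\ge q^*-\zeta$. Otherwise one of two cases holds.

(a) $\xi\le\xi_0$ and $q(x)<q^*-\zeta$. The middle term is at most $\alpha\zeta t_*^2/2$, so $\Psi(t)\le\Psi^*-\alpha\zeta t_*^2/2$.

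(b) $\xi>\xi_0$. The middle term is at most $(3\alpha|J|t_*/\xi_0)\xi^2$, and the last term is at most $-c\xi_0^{p-2}\xi^2$. By (14), $\Psi(t)\le\Psi^*-c\xi_0^p/2$.

In both cases $\Psi(t)\le\Psi^*-\ell^{-c_2}$. Also $\int\mathrm e^\Psi\le\mathrm e^{O(\ell)}$, by the quadratic decay of $h$. Writing $\mathrm e^{m\Psi}=\mathrm e^{(m-1)\Psi}\mathrm e^\Psi$, we get
$$\int_{\text{not good}}\mathrm e^{m\Psi}\le\exp\big(m\Psi^*-\ell^2+O(\ell)\big).$$
On the cube of side $1/(m\ell)$ around $t_*\sigma^*$, the partial derivatives of $\Psi$ are $O(1)$. Hence
$$\int\mathrm e^{m\Psi}\ge\exp\big(m\Psi^*-O(\ell\log\ell)\big).$$
By Step 3, $t$ is good with posterior probability $1-o(1)$.

*Step 5 (The probe).* Let $t$ be good. Since $q$ is integer-valued on signs and $\mathbb Eq(\sigma)\ge q^*-\zeta$, the random vector $\sigma$ is a maximizer with probability at least $1-\zeta$. Note that $x_1x_2=\mathbb E\sigma_1\sigma_2$.

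If the sign in Lemma 5 is $-1$, then $x_1x_2\le-1+2\zeta$. So $(x_1+x_2)^2\le4\zeta$ and $|t_1+t_2|\le3\sqrt\zeta\,t_*$.

If the sign is $+1$, then $(x_1+x_2)^2\ge4x_1x_2\ge4-8\zeta\ge3$. So $|t_1+t_2|\ge t_*$.

The association probability of the probe is the posterior mean of $b(|t_1+t_2|)$. By (13), for large $\ell$ it is at least $\frac\Lambda{1+\Lambda}-\epsilon$ in the first case and at most $\epsilon$ in the second. This proves (i).

*Step 6 (Slow mixing).* Use the same construction with $\ell=1$, $q=0$, no probe and $m\to\infty$. Then $K=\Theta(m^2)$. By (15), outside an event of posterior probability $\mathrm e^{-\Omega(m)}$, the pair $(s,t)$ lies in any fixed neighborhood of $\{s_*\}\times\arg\max h$.

For a matching of $G$, consider the statistic $\sum_{(j,k)}\langle u_k,y^j-\hat y^k-s_*z^1_k\rangle_k$, summed over its edges. Let $mS(\omega)$ be its total over the copies with sign $+$ minus its total over the copies with sign $-$. Differentiating $f$ gives
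$$\mathbb E[S\mid s_*,t]=f'(t)-f'(-t)+t\,V(t),$$
where $V(t)\ge0$ is the sum, over the two signs, of $\mathbb E\sum_{(j,k)\in\omega}\|u_k\|_k^2$ in one copy. At a maximizer of $h$ the right side equals $t(2/\rho_1+V(t))$. The set of maximizers is compact and excludes $0$, so this value is bounded away from zero.

The copies are independent given $(s,t)$. Continuity and Hoeffding's inequality therefore give $\pi(|S|\le c')\le\mathrm e^{-\Omega(m)}$ for some constant $c'>0$. Exchanging the two groups of copies shows that $S$ has a symmetric law. A move changes $S$ by $O(1/m)$. Thus $\phi=\operatorname{sign}S$ has variance $1-o(1)$ and $\mathcal E_\pi(\phi)\le\mathrm e^{-\Omega(m)}$. This proves (ii). ∎

### D. Proof of Theorem 4

Write $z=z'+Fs$ with independent $z'\sim\mathcal N(0,\Sigma_0)$ and $s\sim\mathcal N(0,I_r)$. Put $W_s(\omega)=\mathbb E_{z'}w_{z'+Fs}(\omega)$ and $\mathcal Z(s)=\sum_\omega W_s(\omega)$. For fixed $s$, Theorem 1 and Remark 1 give polynomial-time estimates of the marginals of $W_s/\mathcal Z(s)$. Note that $\rho_c\le5$ by (9).

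Let $\mathcal Z_j(s)$ be the same sum with only the first $j$ observations retained, so that $\mathcal Z_0=1$. These smaller scenes belong to $\mathcal S(\Lambda,n)$. The ratio $\mathcal Z_{j-1}/\mathcal Z_j$ is the probability that observation $j$ is unmatched in the $j$-th scene, and it is at least $1/(1+\Lambda)$. Estimating each ratio by sampling, to relative error $\epsilon/N$, gives $\mathcal Z(s)$ to relative error $O(\epsilon)$.

By (2), the posterior mass of $s$ outside the cube
$$\|s\|_\infty\le\sqrt{2\big(L+\log(2r/\epsilon)\big)}$$
is at most $\epsilon$. The Gaussian formula (1), with $(B+\Sigma_0)_\omega\succeq B_\omega$, gives
$$|\nabla_s\log W_s(\omega)|\le\sqrt{\kappa K\delta}+\kappa|s|.$$
For fixed $r$, the cube can therefore be divided into polynomially many equal cells, on each of which every $W_s(\omega)$ and the prior density vary by a factor of at most $\mathrm e^\epsilon$.

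Average the estimated marginals over the cell centers, with weights proportional to $\mathrm e^{-|s|^2/2}$ times the estimate of $\mathcal Z(s)$. The result is within $O(\epsilon)$ of every $\beta_{jk}$. Rescale $\epsilon$ and divide the failure probability $\eta$ among the estimates. ∎
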